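# Recovery Tables for Resilient Capacity: Polynomial Bounds for a Fixed Number of Failures

Claude

*Autonomous unpublished manuscript*

**Abstract**

A reservation of capacity in a directed network is $(T,k)$-resilient if it still supports an $(s,t)$ flow of value $T$ after any $k$ arcs fail. We ask how many flows of value $T$ must be stored in advance so that, whichever $k$ arcs fail, one of them is untouched.

For each fixed $k$ and every integer resilient reservation, we show that a number polynomial in $T$ suffices, whatever the size of the network. If the capacities are also bounded by a constant $U\ge 2$, the worst case is $\Theta((T\log T)^k)$, compared with $\binom{T+k}{k}$ for unit capacities. It follows that a network with integer capacities and maximum flow value $\lambda$ has a family of $O(\lambda^5)$ flows containing a maximum flow for every single arc failure. For capacities bounded by a constant $U\ge2$, the worst-case size of such a family is $\Theta(\lambda\log\lambda)$.

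**Keywords:** *Network flows, resilience, recovery, chain decompositions.*

## 1 Introduction

An operator who wants a connection to survive arc failures must prepare both spare capacity and a way of using it. Brightwell, Oriolo and Shepherd [5] study the first task for one source $s$ and one destination $t$. They seek a cheap reservation that supports a flow of value $T$ after any $k$ failures, and their linear program keeps a separate flow for each set of $k$ arcs. They also point out that recovery is easy when the reservation consists of arc-disjoint paths, but can be complicated in general.

We ask how many of these flows are really needed. Suppose that a table of flows is installed with the reservation, and that recovery consists of switching to an entry that avoids the failed arcs. An integer reservation on disjoint paths needs at most $\binom{T+k}{k}$ entries, which is polynomial in $T$ for fixed $k$. Does every integer resilient reservation have a table of polynomial size? And can it need more entries than disjoint paths do? The answer to both questions is yes.

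Precomputed alternatives are familiar in IP routing [7] and in robust optimization [4]. Two recent papers are closer to our question. Ahi, Choudhary, Pande, Pushpraj and Saggi [1] treat one failure in a network with unit capacities and maximum flow value $\lambda$. They find $2\lambda+1$ flows that include a maximum flow for every failure. They also show that, for two failures, such a family may need a number of members linear in the number of nodes. Some hypothesis such as resilience is therefore necessary.

Zhao, Tao and Xiao [8, Lemma 1] use a branching argument to encode resilience by boundedly many coupled flows. Continued for one more level, their argument gives a table of size $(k+1)^T$ for any integer resilient reservation. This is the best bound independent of the network that we can extract from the literature. They also certify resilience by raising the capacities along certain paths, and a related device appears in Section 4.

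Our proofs have two main parts.

1. **Chains.** The heavily loaded arcs of an acyclic flow can be divided into few classes, so that a single subflow passes through all the arcs of a class. This rests on a weighted count of paths.

2. **Repair.** Removing such a subflow clears the failed arc but loses traffic. We recover the loss by applying the chain decomposition again, to a flow of twice the value in an auxiliary network.

## 2 Summary of results

We work in a directed graph $D=(V,A)$, possibly with parallel arcs, with source $s$ and destination $t$. An *$(s,t)$-set* is a set of nodes containing $s$ but not $t$, and $\delta^+(S)$ is the set of arcs leaving $S$. We write $x(A')=\sum_{a\in A'}x_a$.

Flows are non-negative, and go from $s$ to $t$ unless we say otherwise. The value of $f$ is $|f|$, and a *$T$-flow* is a flow of value $T$. A flow is *acyclic* if its support contains no directed cycle. Any flow of non-negative value can be made acyclic by decreasing its entries, without changing its value. It is then a non-negative combination of $(s,t)$-paths. For these facts, and for the max-flow min-cut and integrality theorems, see [2].

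It is convenient to let only the arcs of a given set $B\subseteq A$ fail. A non-negative vector $x$ is *$(T,k)$-resilient on $B$* if

$$x(\delta^+(S)\setminus K)\ge T \tag{1}$$

for each $(s,t)$-set $S$ and each $K\subseteq B$ with $|K|\le k$. A *table* for $x$ is a set of $T$-flows $f\le x$ such that, for each such $K$, some member vanishes on $K$. In an *$\eta$-table* we require only that some member be at most $\eta$ on each arc of $K$. If $B$ is not mentioned then $B=A$, as in [5]. For integer reservations, $T$ is a positive integer.

Put

$$c_k=4(2^k-1),\qquad P_k(T)=(k+1)\bigl(3(k+1)T\bigr)^{c_k}.$$

Section 3 contains the chain decomposition. In Section 4 we use it to show that every real $(T,k)$-resilient reservation has an $\eta$-table of size at most $(3T/\eta)^{c_k}$, for $0<\eta\le T$. Some tolerance is unavoidable here: $m$ parallel arcs of capacity $T/(m-k)$ need an exact table of size $\binom mk$.

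In Section 5 we prove our main upper bounds, which involve no loss of traffic. Every integer $(T,k)$-resilient reservation has a table of at most $P_k(T)$ integer flows. If its entries are at most $U$, it also has one of size at most

$$\bigl(2UT(1+\ln T)\bigr)^k\,P_k(kU).$$

Let $N(T,k,U)$ be the worst-case size of a smallest table of integer flows, over all integer $(T,k)$-resilient reservations with entries at most $U$. A resilient 0–1 reservation contains $T+k$ arc-disjoint paths, and $T+k$ parallel arcs show that $N(T,k,1)=\binom{T+k}{k}$. In Section 6 we show that capacity 2 already forces an extra logarithm for each failure. Together with the upper bound, this gives

$$N(T,k,U)=\Theta\bigl((T\log T)^k\bigr)\qquad\text{for all fixed } k\ge1,\ U\ge2.$$

We finish with some open problems, and an application to maximum flows in networks that need not be resilient.

## 3 Streams in an Acyclic Flow

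Throughout this section, $f$ is an acyclic flow of value $F$. We fix an ordering of the nodes in which every arc of its support goes forward.

A *stream through* a set $C$ of arcs is a flow $\sigma\le f$ of positive value with $\sigma_c=|\sigma|$ for all $c\in C$. Every path in a decomposition of $\sigma$ then contains all the arcs of $C$. Subtracting $\sigma$ from $f$ thus reduces the load on every arc of $C$ by $|\sigma|$, while reducing the value by only $|\sigma|$.

We begin with a lemma saying that small cuts limit the weighted number of paths.

**Lemma 3.1** *Let $X$ be a finite linearly ordered set, let $\alpha>0$, and let $w:X\times X\to\mathbb R_+$ satisfy $w(c,d)=0$ unless $c<d$. Suppose that for all $a<b$ there is a set $Y\subseteq X$ with $a\in Y$, $b\notin Y$ and $\sum_{c\in Y,\,d\notin Y}w(c,d)\le\alpha$. Define*

$$G(a,b)=\sum_{a=a_1<a_2<\dots<a_\ell=b}\ \prod_{i=1}^{\ell-1}\frac{w(a_i,a_{i+1})}{\alpha},$$

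*where the sum is over sequences of all lengths $\ell\ge1$. Then $G(a,b)\le1$ for all $a,b$.*

**Proof.** We have $G(a,a)=1$, and $G(a,b)=0$ if $b<a$. For $a<b$, use induction on the distance from $a$ to $b$ in the ordering. Every sequence from $a$ to $b$ has a step leaving $Y$, so

$$G(a,b)\le\sum_{c\in Y,\,d\notin Y}G(a,c)\,\frac{w(c,d)}{\alpha}\,G(d,b).$$

In a non-zero term we have $a\le c<d\le b$, so both $G(a,c)$ and $G(d,b)$ are at most 1. Hence the sum is at most 1. □

Now fix $0<\alpha<\beta\le F$, and consider the arcs $a$ with $f_a\ge\beta$. For two such arcs, write $a\prec b$ if the head of $a$ is the tail of $b$, or if there is a flow of value $\alpha$, bounded by $f$, from the head of $a$ to the tail of $b$.

The next lemma extends the familiar observation that a layered network of $2\times2$ switches with unique paths has logarithmic depth.

**Lemma 3.2** *Let $X$ be a set of arcs with $f_a\ge\beta$ for all $a\in X$, no two of which are related by $\prec$. Then*

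$$|X|\ \le\ \frac F\beta\left(1+\frac{\ln(F/\beta)}{\ln(\beta/\alpha)}\right)\ \le\ \frac F\beta+\frac{F}{\beta-\alpha}\ln\frac F\beta. \tag{2}$$

**Proof.** We may assume that $X$ is non-empty. Order $X$ by the positions of the tails, breaking ties arbitrarily, and decompose $f$ into weighted $(s,t)$-paths.

For $c,d\in X$, let $w(c,d)$ be the weight of the paths on which $d$ is the next arc of $X$ after $c$. Let $p_a$ and $q_a$ be the weights of the paths on which $a$ is, respectively, the first and the last arc of $X$. Then

$$f_a=p_a+\sum_c w(c,a)=q_a+\sum_d w(a,d),\qquad \sum_a p_a=\sum_a q_a=:F'\le F. \tag{3}$$

We check the hypothesis of Lemma 3.1. Let $a<b$. Since $a\prec b$ fails, there is a set $S$ of nodes, containing the head of $a$ but not the tail of $b$, with $f(\delta^+(S))<\alpha$. Let $Y$ consist of the arcs of $X\setminus\{b\}$ whose heads are in $S$.

Suppose that $c\in Y$ and $d\notin Y$ are consecutive arcs of $X$ on one of our paths. The subpath from the head of $c$ to the head of $d$ starts in $S$. It visits a node outside $S$, namely the tail of $b$ if $d=b$, and the head of $d$ otherwise. So it contains an arc of $\delta^+(S)$. Different consecutive pairs on one path give arc-disjoint subpaths, and hence

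$$\sum_{c\in Y,\,d\notin Y}w(c,d)\le f(\delta^+(S))<\alpha.$$

Thus $G(a,b)\le1$ for all $a,b\in X$.

Now take a random walk on $X$. It starts at $a$ with probability $p_a/F'$. From $c$, it moves to $d$ with probability $w(c,d)/f_c$, and stops with probability $q_c/f_c$. By (3) and induction along the ordering, it visits $a$ with probability $f_a/F'$. The number $L$ of elements visited therefore satisfies $\mathbb E L\ge |X|\beta/F$.

Set $\gamma=\beta/\alpha>1$. Since $\gamma\,w(c,d)/f_c\le w(c,d)/\alpha$, Jensen's inequality gives

$$\gamma^{|X|\beta/F-1}\ \le\ \mathbb E\,\gamma^{L-1}\ \le\ \sum_{a,b}\frac{p_a}{F'}\,G(a,b)\,\frac{q_b}{\beta}\ \le\ \frac F\beta.$$

Taking logarithms proves the first inequality in (2). The second follows from $\ln(\beta/\alpha)\ge1-\alpha/\beta$. □

**Theorem 3.3** *Let $0<\alpha<\beta\le F$. Any set of arcs with $f_a\ge\beta$ can be partitioned into classes, their number bounded as in (2), so that there is a stream of value $\alpha$ through each class. If $f$ and $\beta$ are integer and $\alpha>\beta-1$, the streams can instead be taken to be integer and of value $\beta$.*

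**Proof.** A flow from $v$ to $u$ that is bounded by $f$ uses only arcs whose ends lie between $v$ and $u$, inclusive, in our ordering. So if $a\prec b\prec c$, the two witnessing flows are disjoint from each other and from $b$. Adding $\alpha$ units on $b$ shows that $a\prec c$. Also, $a\prec b$ implies that the tail of $a$ precedes the tail of $b$. Thus $\prec$ is a strict partial order.

Dilworth's theorem [6] states that a finite partial order can be partitioned into as many chains as the size of its largest antichain. By Lemma 3.2, this number is bounded as in (2).

Let $c_1\prec\dots\prec c_r$ be one of the chains. The paths of $f$ through $c_1$ supply a flow of value $\alpha$ from $s$ to its tail, and those through $c_r$ supply one from its head to $t$. Take these two flows, the flows witnessing $c_j\prec c_{j+1}$, and $\alpha$ units on each $c_j$, omitting any piece whose ends coincide. These pieces have disjoint supports, so their sum is the required stream.

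In the integer case, the maximum flow bounded by $f$ between the ends of any piece has an integer value greater than $\beta-1$. Each piece can therefore be replaced by an integer flow of value $\beta$. □

**Corollary 3.4** *Let $\eta>0$. The arcs with $f_a>\eta$ can be partitioned into at most $4(F/\eta)^2$ classes $C$, each having a stream $\sigma$ with $f_c-\sigma_c\le\eta$ for all $c\in C$.*

**Proof.** Set $\rho=2F/\eta$. If $\rho\le2$ there are no such arcs. Otherwise, for each integer $i$ with $2\le i<\rho$, apply Theorem 3.3 to the arcs with $i\eta/2<f_a\le(i+1)\eta/2$, taking $\beta=i\eta/2$ and $\alpha=(i-1)\eta/2$. Each of these arcs has $f_a-\alpha\le\eta$. The total number of classes is at most

$$\sum_{2\le i<\rho}\left(\frac\rho i+\rho\ln\frac\rho i\right)\le\int_1^\rho\left(\frac\rho u+\rho\ln\frac\rho u\right)du=\rho^2-\rho. \qquad\square$$

## 4 Fractional Reservations

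We handle the failures by induction, and for this it helps to give each failure its own set of arcs. Given disjoint sets $B_1,\dots,B_k\subseteq A$, a *failure set* is a subset of their union with at most one arc in each $B_i$.

**Proposition 4.1** *Let $0<\eta\le T$, and suppose that $x\ge0$ satisfies (1) for all $(s,t)$-sets $S$ and failure sets $K$. Then there is a family of at most $(3T/\eta)^{c_k}$ $T$-flows, bounded by $x$, such that for every failure set $K$ some member is at most $\eta$ on each arc of $K$.*

**Proof.** We use induction on $k$, for all networks at once. For $k=0$, one flow suffices. Let $k\ge1$, and set $\tau=T/\eta$ and $M=(3\tau)^{c_{k-1}}$.

Given a failure set $K$, we make at most four choices, each from a list determined by the earlier choices. We then construct a flow that depends only on the choices made. Put $K'=K\setminus B_k$.

*First choice: a flow for the other failures.* Apply the induction hypothesis to $B_1,\dots,B_{k-1}$, and make the resulting flows acyclic. Choose one of them, $f$, that is at most $\eta$ on $K'$. There are at most $M$ options. If $f$ is at most $\eta$ on all of $K$, we use $f$ itself. Otherwise $K=K'\cup\{e\}$, where $e\in B_k$ and $f_e>\eta$.

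*Second choice: a stream through $e$.* Apply Corollary 3.4 to $f$, and choose the class containing $e$. There are at most $4\tau^2$ options. Let $C$ be the intersection of this class with $B_k$, let $\sigma$ be its stream, and put $\alpha=|\sigma|$ and $g=f-\sigma$. Then

$$|g|=T-\alpha,\qquad g_c\le\eta<f_c=g_c+\alpha\quad(c\in C). \tag{4}$$

List the arcs of $C$ as $(u_1,v_1),\dots,(u_r,v_r)$, in the order in which $\sigma$ traverses them, and put $v_0=s$ and $u_{r+1}=t$. Whenever $v_j\ne u_{j+1}$, add a new arc $(v_j,u_{j+1})$, which we call a *link*. The part of $\sigma$ between the ends of this link is a flow $\sigma^j$ of value $\alpha$ from $v_j$ to $u_{j+1}$, and it vanishes on $C$. Let $D^+$ be $D$ together with the links. The links and the arcs of $C$ form an $(s,t)$-path $P$ in $D^+$.

*Third choice: a flow with $P$ reversed.* Form $D^-$ from $D$ by deleting $C$ and adding, for each arc $a$ of $P$, a reverse arc $a^-$ of capacity $T$. The arcs of $A\setminus C$ keep their capacities.

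We claim that $D^-$ satisfies the hypothesis for $B_1,\dots,B_{k-1}$. Let $S$ be an $(s,t)$-set, and let $J$ be a failure set for these $k-1$ sets. If a reverse arc leaves $S$, it supplies capacity $T$ by itself. If not, then $P$ never enters $S$, and so leaves it exactly once. In that case $J\cup(\delta^+(S)\cap C)$ is a failure set in $D$, and the claim follows from (1).

By induction we can choose, from at most $M$ options, a feasible $T$-flow $h$ in $D^-$ that is at most $\eta$ on $K'$. Add $T$ units along $P$, and cancel the flow on the reverse arcs. The result is a $2T$-flow in $D^+$, equal to $h_a$ for $a\in A\setminus C$ and to $T-h_{a^-}$ for $a\in P$. Make it acyclic and call it $p$. Thus $p\le h\le x$ on $A\setminus C$, and $p\le T$ on $P$.

*Fourth choice: a second stream through $e$.* If $p_e\le\eta$, set $q=p$. Otherwise apply Corollary 3.4 to $p$, and obtain $q$ by subtracting the stream of the class containing $e$. This stream has value at most $p_e\le T$. There are at most $1+16\tau^2$ options. In either case $q$ is a flow in $D^+$ with $|q|\ge T$, and $q$ is at most $\eta$ on $K$.

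*The final flow.* Define capacities $y$ on $A$ by

$$y_a=\begin{cases}\max(f_a,q_a)& a\notin C,\\ \eta& a\in C,\ q_a\le\eta,\\ f_a& a\in C,\ q_a>\eta.\end{cases}$$

By (4) we have $g\le y\le x$. Also $y$ is at most $\eta$ on $K$, and it depends only on the four choices. We show that $y(\delta^+(S))\ge T$ for every $(s,t)$-set $S$, where the cut is taken in $D$.

(a) Suppose that a link $(v_j,u_{j+1})$ leaves $S$. Then $\sigma^j(\delta^+(S))\ge\alpha$. We have $g+\sigma^j\le y$, since the left side is at most $f$ off $C$ and equals $g$ on $C$. Hence $y(\delta^+(S))\ge|g|+\alpha=T$.

(b) Suppose that an arc $c\in C$ with $q_c>\eta$ leaves $S$. Then $y_c=g_c+\alpha$, and again $y(\delta^+(S))\ge|g|+\alpha=T$.

(c) Otherwise, every arc $a$ of $D^+$ leaving $S$ belongs to $A$ and has $q_a\le y_a$. Hence $y(\delta^+(S))\ge|q|\ge T$.

So $D$ has a $T$-flow bounded by $y$, and we fix one such flow for each $y$ that arises. As $K$ varies, the number of flows used is at most

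$$M\bigl(1+4\tau^2M(1+16\tau^2)\bigr)\le81\tau^4M^2=(3\tau)^{2c_{k-1}+4}=(3\tau)^{c_k}.\qquad\square$$

**Theorem 4.2** *If a real vector $x$ is $(T,k)$-resilient on $B$, and $0<\eta\le T$, then $x$ has an $\eta$-table of size at most $(3T/\eta)^{c_k}$.*

**Proof.** Replace each arc $a\in B$ by a path of $k$ arcs of capacity $x_a$, and let $B_i$ consist of the $i$th arcs of these paths. Flows in the two networks correspond. Each failure set meets at most $k$ of the paths, and any collection of at most $k$ of the paths is met by some failure set. Now apply Proposition 4.1. □

## 5 Integer Reservations

For integer reservations we can remove the tolerance. We use the following case of a theorem of Baum and Trotter [3]: if $x$ and $T$ are integer, an integer $mT$-flow bounded by $mx$ is a sum of $m$ integer $T$-flows bounded by $x$. The same kind of decomposition is used for unit capacities in [1].

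**Theorem 5.1** *If an integer vector $x$ is $(T,k)$-resilient on $B$, then it has a table of at most $P_k(T)$ integer flows.*

**Proof.** Take the $\eta$-table of Theorem 4.2 with $\eta=1/(k+1)$. For a member $f$, let $L=\{a:f_a\le\eta\}$. The flow $(k+1)f$ has value $(k+1)T$, is bounded by $(k+1)x$, and is at most 1 on $L$. These bounds are integers, so some integer flow has the same three properties.

Write that flow as a sum of $k+1$ integer $T$-flows bounded by $x$. Each arc of $L$ is used by at most one of them. So every $K\subseteq L$ with $|K|\le k$ is avoided by one of them. Replacing each $f$ by its $k+1$ flows gives the table. □

When the capacities are small, we do better by clearing the failed arcs first. Theorem 5.1 is then needed only for the traffic that has been lost.

**Theorem 5.2** *Let $U$ be a positive integer. If an integer vector $x$ is $(T,k)$-resilient on $B$, and $x_a\le U$ for all $a\in B$, then $x$ has a table of at most*

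$$\bigl(2UT(1+\ln T)\bigr)^k\,P_k(kU)$$

*integer flows.*

**Proof.** Fix an integer acyclic $T$-flow bounded by $x$. Given $K\subseteq B$ with $|K|\le k$, we treat the arcs of $K$ in turn.

Suppose that the next arc $e$ has load $\beta$ in the current flow, so that $\beta\le U$. If $\beta=0$, do nothing. Otherwise apply Theorem 3.3, with $\alpha=\beta-\frac12$, to the arcs of load exactly $\beta$. This gives at most $T(1+2\ln T)$ classes. Subtract the integer stream of value $\beta$ through the class containing $e$.

Each step has at most $1+UT(1+2\ln T)\le2UT(1+\ln T)$ outcomes. We therefore end with one of at most $(2UT(1+\ln T))^k$ integer flows $g$. This flow vanishes on $K$, and its shortfall $\Delta=T-|g|$ is at most $kU$. If $\Delta=0$, we put $g$ in the table.

If $\Delta>0$, form the residual network of $g$. Each arc $a$ has capacity $x_a-g_a$, and has a reverse arc of capacity $g_a$. Let $B_g=\{a\in B:g_a=0\}$, which contains $K$. If $J\subseteq B_g$ and $|J|\le k$, some $T$-flow bounded by $x$ avoids $J$. Its difference from $g$ gives a residual $\Delta$-flow avoiding $J$. Hence the residual capacities are $(\Delta,k)$-resilient on $B_g$.

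By Theorem 5.1, they have a table of at most $P_k(kU)$ integer flows. Augment $g$ by each of these, and put the results in our table. They are $T$-flows bounded by $x$, and one of them vanishes on $K$. □

These constructions use only maximum flow computations, flow decompositions and bipartite matchings, the last for Dilworth's theorem. For fixed $k$, the tables of this section can thus be found in time polynomial in the input size and $T$.

## 6 Butterfly Networks

We now show that all $k$ logarithms in Theorem 5.2 are needed.

Let $n=2^d$, with $d\ge2$. The butterfly network $H_n$ has $d$ layers of *switches* $(i,z)$, where $1\le i\le d$ and $z\in\{0,1\}^{d-1}$. Each switch is an arc of capacity 2. The switches of the first layer have tail $s$, those of the last layer have head $t$, and all other ends are distinct.

For $i<d$, arcs of capacity 1 join the head of $(i,z)$ to the tails of $(i+1,z)$ and $(i+1,z')$, where $z'$ differs from $z$ in coordinate $i$ only. The capacities themselves form an acyclic flow of value $n$. There are $\frac12n\log_2n$ switches, and there is at most one path from any switch to any other.

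**Lemma 6.1** *No feasible flow of value $n-2$ in $H_n$ vanishes on two switches.*

**Proof.** Subtracting such a flow from the capacities would leave a flow of value 2 that carries 2 units on both switches. Every path in its decomposition would contain both of them. The unique path between them would then carry 2 units, although it contains an arc of capacity 1. □

**Theorem 6.2** *For all integers $k\ge1$ and $T\ge2k$, there is a $(T,k)$-resilient reservation with entries in $\{1,2\}$, on an acyclic network, for which every table has size at least*

$$\left(\frac{T}{4k}\log_2\frac{T}{2k}\right)^k.$$

**Proof.** Let $n$ be the largest power of 2 with $kn\le T+2k$. Then $n\ge4$ and $n>T/(2k)$. Take $k$ copies of $H_n$, sharing only $s$ and $t$, and add $T+2k-kn$ arcs of capacity 1 from $s$ to $t$.

The capacities form an acyclic flow of value $T+2k$. Deleting the paths through any $k$ arcs loses at most $2k$ units, so the reservation is $(T,k)$-resilient.

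Consider the sets $K$ consisting of one switch from each copy. Each layer of a copy is a cut in that copy, so a flow avoiding $K$ sends at most $n-2$ units through each copy. If its value is $T$, it must send exactly $n-2$ through each. By Lemma 6.1 it then avoids no other switch. Each of the $(\frac12n\log_2n)^k$ sets $K$ therefore needs its own entry in the table. □

**Corollary 6.3** *For fixed $k\ge1$ and $U\ge2$, we have $N(T,k,U)=\Theta((T\log T)^k)$ as $T\to\infty$.*

The smallest example is $H_4$. It is $(2,1)$-resilient and needs four flows, whereas three always suffice for unit capacities.

The butterfly also shows that Theorem 3.3 can be exact. With $F=n$, $\beta=2$ and $\alpha$ decreasing to 1, the first bound in (2) tends to $\frac12n\log_2n$. This is the number of switches, and no two switches lie on a common stream of value 2.

## 7 Conclusions

### Future Directions

We have determined the order of the table size, for fixed $k$, only when the capacities are bounded. Without that restriction, the worst case for one failure lies between $\Omega(T\log T)$ and $O(T^4)$. For general $k$, our exponent $c_k$ grows exponentially, because the proof of Proposition 4.1 uses the induction hypothesis twice. We know of no example that rules out the bound $O((T\log T)^k)$ for all integer reservations and fixed $k$.

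Switching between entries of a table may move traffic that was not itself hit by the failure. The stricter form of recovery mentioned in [5], in which such traffic must be left alone, is not addressed here.

### Applications to Maximum Flows and Node Failures

For one failure, the freedom to choose $B$ lets us dispense with resilience. This extends the flow families of Ahi et al. [1] to networks with capacities, and shows that their linear bound does not carry over.

**Corollary 7.1** *Let $D$ have integer capacities and maximum flow value $\lambda\ge2$. There is a family of $O(\lambda^5)$ integer flows that contains a maximum flow of $D-e$ for every arc $e$. If the capacities are at most a constant $U\ge2$, then $O(\lambda\log\lambda)$ flows suffice, and this order is best possible.*

**Proof.** For $1\le T\le\lambda$, let $B_T$ be the set of arcs $e$ for which $D-e$ has maximum flow value $T$. The capacities are $(T,1)$-resilient on $B_T$. Take the tables given by Theorem 5.1, each of size $O(T^4)$, together with the zero flow.

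If the capacities are at most $U$, then $B_T$ is empty for $T<\lambda-U$. We apply Theorem 5.2 to the remaining values of $T$, of which there are at most $U+1$. The lower bound comes from the network of Theorem 6.2 with $k=1$ and $T=\lambda-2$, in which deleting a switch leaves maximum flow value exactly $T$. □

Our upper bounds also cover failures of nodes other than $s$ and $t$. Split each such node into an arc, with capacity equal to the total capacity entering the node, and let $B$ be the set of these arcs. For example, suppose that the nodes other than $s$ and $t$ have bounded in-degree, and that $T$ arc-disjoint $(s,t)$-paths remain after any $k$ of them fail. For fixed $k$, Theorem 5.2 gives $O((T\log T)^k)$ systems of $T$ arc-disjoint paths, one of which avoids any given $k$ such nodes.
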